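# AN ERGODIC THEOREM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection method, with no extragradient step, for a solvable variational inequality on an arbitrary closed convex subset of a Hilbert space. The mapping is Lipschitz continuous and pseudomonotone on the space, and the stepsizes are square summable but not summable. We prove that every nontrivial compact minimal set of the associated projected flow carries a rigid rotation about a solution, once time is replaced by arc length. We then average the iterates with the lengths of the steps as weights. These averages converge weakly to a solution when the problem is boundedly regular, and strongly when the iterates are relatively compact. If instead the norm of the mapping is weakly sequentially lower semicontinuous, then either the averages or a subsequence of the iterates converge weakly to a solution.

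2020 *Mathematics Subject Classification.* 47H05, 47H25, 47J20, 47J25.

*Key words and phrases.* Pseudomonotone variational inequality, gradient projection method, nonlinear ergodic theorem, Fejér monotonicity, minimal set.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. The variational inequality (VI) asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. We write $S=VI(C,A)$ for its solution set. The simplest method for the VI is gradient projection,

$$x_{n+1}=P_C(x_n-\lambda_nAx_n).\tag{1.1}$$

Its iterates may circle a solution forever. Korpelevich [14] removed this behavior by a second step, and Censor et al. [8] replaced the second projection by one onto a half-space. Inertia can make the iterates fluctuate again, which led Mu and Peng [15] to apply it only at every other step. Zhou, Tan and Cho [19] combined these devices and proved weak convergence for pseudomonotone mappings $A$ such that $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous. We ask what the motion suppressed by such corrections looks like, and whether it already determines a solution.

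For monotone mappings the answer is classical. Dafermos and Slemrod [9] showed that a contraction semigroup acts by isometries on its limit sets. After Baillon's ergodic theorem [2], Bruck [7] and Passty [16] proved that the averages of (1.1) with weights $\lambda_n$ converge weakly to a solution; see also [17]. A pseudomonotone mapping need not generate contractions, and these averages can converge to a point outside $S$ (Remark 5.1). The usual convergence theorems for one-step methods therefore add an assumption that excludes rotation, such as paramonotonicity [3] or strong pseudomonotonicity [13]. Bianchi et al. [4] found a skew-symmetric structure behind pseudomonotone mappings on $\mathbb R^n$, but they assume that $-A$ is pseudomonotone too.

In this paper we prove analogues of the theorems of Dafermos–Slemrod and Bruck for Lipschitz continuous pseudomonotone mappings in any Hilbert space. Theorem 3.11 shows that the motion on a compact minimal set, parametrized by arc length, is an orbit of a group of linear isometries centered at a solution. Theorem 4.5 shows that the weights $\|x_{n+1}-x_n\|$ restore weak ergodic convergence for boundedly regular problems, with no compactness assumption. Under the hypotheses of [19, Theorem 3.9], they do so unless the iterates themselves have a weak cluster point in $S$. We assume no interior point of $C$ and no differentiability or nondegeneracy of $A$ at a solution.

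The proof compares three neighboring orbits, each running slightly ahead of the previous one in cyclic order. It was suggested by the alternative between flat and homogeneous metric foliations found by Gromoll and Grove [11]. Comparing two orbits along perpendiculars goes back to Borg [5].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_D$ for the metric projection onto a closed convex set $D$. The residual is $R_D(x)=\|x-P_D(x-Ax)\|$, and $R=R_C$.

**Definition 2.1.** The mapping $A$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in\mathcal H$. By contraposition, the implication also holds with both inequalities strict.

In this section $A$ is pseudomonotone and Lipschitz continuous, and $D$ is nonempty, closed and convex.

**Lemma 2.2** ([18]). *A point $x^*\in D$ belongs to $VI(D,A)$ if and only if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in D$. If $D$ is bounded, then $VI(D,A)\neq\emptyset$.*

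**Lemma 2.3** ([6, Chapter III]). *The inclusion $\dot y\in-Ay-N_D(y)$, where $N_D$ is the normal cone, defines a continuous semiflow on $D$ with locally Lipschitz trajectories. For almost every time,*

$$\langle\dot y,y-z\rangle\le-\langle Ay,y-z\rangle\quad\forall z\in D,\tag{2.1}$$

$$\|\dot y\|^2=-\langle Ay,\dot y\rangle,\qquad R_D(y)\le\|\dot y\|\le\|Ay\|.\tag{2.2}$$

We call this the *flow on $D$*. A *minimal set* is a nonempty norm compact forward invariant set with no smaller such subset. An orbit in a minimal set visits each nonempty relatively open subset with bounded gaps. Hence a continuous function that is nonincreasing along trajectories is constant on every minimal set.

**Lemma 2.4** ([1]). *Let $\pi:X\to Y$ be a continuous equivariant surjection between $\mathbb R$-flows on compact metric spaces, with $Y$ minimal. Suppose that the orbits of any two distinct points in one fiber stay a positive distance apart. Then every point of $X$ lies in a minimal set.*

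Indeed, $\pi(x)$ is fixed by a minimal idempotent $e$ of the enveloping semigroup. The point $ex$ is almost periodic, proximal to $x$ and in the same fiber, so $ex=x$.

The next lemma rests on the property called proper quasimonotonicity in [10].

**Lemma 2.5.** *Let $p_1,p_2,p_3\in\mathcal H$, $c_i>0$, and $k_{ij}\ge-c_i\langle Ap_i,p_j-p_i\rangle$ for $i\ne j$. Then $k_{ij}$ and $k_{ji}$ are not both negative. If $k_{21},k_{32},k_{13}<0$, then*

$$k_{12}k_{23}k_{31}\ge|k_{21}k_{32}k_{13}|.\tag{2.3}$$

*Proof.* No convex combination $m=\sum a_jp_j$ satisfies

$$\langle Ap_i,m-p_i\rangle>0\quad\text{for all $i$ with }a_i>0.\tag{2.4}$$

Otherwise $\langle Am,m-p_i\rangle>0$ for these $i$, and averaging gives $0>0$. The inequality in (2.4) holds whenever $\sum_{j\neq i}a_jk_{ij}<0$. Taking $a_i=a_j=1/2$ proves the first claim. If (2.3) fails, there are positive weights with $a_2k_{12}<a_3|k_{13}|$, $a_3k_{23}<a_1|k_{21}|$ and $a_1k_{31}<a_2|k_{32}|$. These give (2.4). □

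**Lemma 2.6.** *If $B$ is bounded and $\inf_{x\in B}\langle Ay,x-y\rangle>0$, then there is $\eta>0$ such that $\langle Ax,x-y\rangle\ge\eta\|Ax\|$ for all $x\in B$.*

*Proof.* For small $\eta$ we have $\langle Ay',x-y'\rangle\ge0$ whenever $x\in B$ and $\|y'-y\|\le\eta$. Hence $\langle Ax,x-y'\rangle\ge0$. Minimize over $y'$. □

## 3. Length-weighted averages and rigidity of minimal sets

We use the following conditions. The first three are those of [19].

(A1) $C$ is a nonempty closed convex subset of the real Hilbert space $\mathcal H$.

(A2) $A:\mathcal H\to\mathcal H$ is pseudomonotone and $L$-Lipschitz continuous.

(A3) If $\{y_k\}\subset C$ and $y_k\rightharpoonup y$, then $\|Ay\|\le\liminf_k\|Ay_k\|$.

(A4) (Bounded regularity.) If $\{y_k\}\subset C$ is bounded and $R(y_k)\to0$, then $\operatorname{dist}(y_k,S)\to0$.

**Algorithm 3.1.** Take $\lambda_n\in(0,1]$ with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Take integers $1\le m_n\le n$ with $m_n\to\infty$ and $\sum_{k=m_n}^n\lambda_k\to\infty$. Choose $x_1\in C$ and set $n:=1$.

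**Step 1.** Compute $x_{n+1}=P_C(x_n-\lambda_nAx_n)$. If $x_{n+1}=x_n$, stop.

**Step 2.** Compute
$$\bar x_n=\frac{\sum_{k=m_n}^n\|x_{k+1}-x_k\|\,x_k}{\sum_{k=m_n}^n\|x_{k+1}-x_k\|}.$$
Increase $n$ by one and go to **Step 1**.

**Remark 3.2.** One may take $\lambda_n=n^{-2/3}$ and $m_n=\lceil n/2\rceil$, so $L$ need not be known. If the algorithm stops, then $x_n\in S$, and we assume that this does not happen. Condition (A4) holds if $C$ is boundedly compact, or if a residual error bound holds on bounded sets.

Conditions (A1) and (A2) are in force throughout this section.

### 3.1. The convex hull of a minimal set

We first extend Fejér monotonicity from solutions to invariant sets.

**Lemma 3.3.** *Let $T$ be compact and forward invariant for the flow on $D$, and let $y(t)$ be a trajectory in $D$. Then $\operatorname{dist}(y(t),T)$ is nonincreasing. If $T$ is minimal, so is $\max_{q\in T}\|y(t)-q\|$.*

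*Proof.* Let $q\in T$ be nearest to $y\in D$. If $\langle Aq,q-y\rangle>0$, then by (2.1) the trajectory from $q$ comes strictly closer to $y$, which is impossible. Pseudomonotonicity therefore gives

$$\langle Ay,y-q\rangle\ge0.\tag{3.1}$$

The derivative of the squared distance is $2\langle\dot y,y-q\rangle\le0$ almost everywhere. If $T$ is minimal, each of its points has a backward trajectory in $T$. The same argument, run backward, gives (3.1) for a farthest point $q$. □

Fix a minimal set $\Omega$ of the flow on $C$ that is not a single point. Put $K=\overline{\operatorname{conv}}\,\Omega$. This set is compact, and $\Omega$ is also minimal for the flow $\varphi_t$ on $K$.

**Lemma 3.4.** *The set $VI(K,A)$ consists of one point $c$. It belongs to $S$ and is equidistant from the points of $\Omega$.*

*Proof.* Let $y$ solve the VI on $D_\varepsilon=\{x\in C:\operatorname{dist}(x,K)\le\varepsilon\}$. By Lemma 2.2 and (2.1), $\|x-y\|$ is nonincreasing along trajectories in $\Omega$. So it is constant on $\Omega$, and $\langle Ax,x-y\rangle=0$ there. Hence $\langle Ay,x-y\rangle\le0$ on $K$, and equality holds because $K\subset D_\varepsilon$.

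For $x\in K$ and $z\in C$, test the VI with $x+t(z-x)$ for small $t>0$. This gives $\langle Ay,z-y\rangle\ge0$, so $y\in S$. Letting $\varepsilon\to0$, we obtain $c\in K\cap S$.

Every point of $VI(K,A)$ is equidistant from the points of $\Omega$, by the same argument. If $c,c'$ are two such points, then $\langle\cdot,c-c'\rangle$ is constant on $K$, so $c=c'$. □

Translate so that $c=0$. Let $r>0$ be the common norm of the points of $\Omega$, let $V$ be the closed linear span of $\Omega$, and put $F=P_VA$. By Lemma 3.4, $F\neq0$ on $K\setminus\{0\}$. Define the compact set $M=\bigcap_{t\ge0}\varphi_t(K)$.

**Lemma 3.5.** (I) *The cone generated by $K$ is dense in $V$.*

(II) *The set $M$ is a union of minimal sets. On $M$ we have $\dot y=-Fy$ and $\langle Fy,y\rangle=0$.*

*Proof.* (I) Otherwise there is a nonzero $n\in V$ with $\langle n,\cdot\rangle\ge0$ on $K$. Its projection $w$ onto the closed cone generated by $K$ satisfies $\langle w,\cdot\rangle\ge\langle n,\cdot\rangle$ on $K$. After normalization, $\|w\|=1$, $\langle w,\cdot\rangle\ge0$ on $\Omega$, and $\gamma=\langle w,x_0\rangle>0$ for some $x_0\in\Omega$.

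Choose $y_j\in K$ with $\varepsilon_j=\|y_j\|\to0$ and $y_j/\varepsilon_j\to w$. Let $\mu$ be a probability measure on $\Omega$ with barycenter $0$, and let $x'$ be in its support. By Lemma 3.3, the distance to the closure of the forward orbit of $y_j$ is constant on $\Omega$. So this closure contains a point $z_j$ with $\|z_j-x'\|\le\|y_j-x_0\|$. The same lemma gives
$$\|z_j\|\le\varepsilon_j,\qquad\max_{x\in\Omega}\|z_j-x\|\le\max_{x\in\Omega}\|y_j-x\|.$$
Expand the squares. The $1$-Lipschitz functions $f_j=\langle z_j,\cdot\rangle/\varepsilon_j$ then satisfy $f_j(x')\ge\gamma-o(1)$ and $\min_\Omega f_j\ge-o(1)$. This contradicts $\int f_j\,d\mu=0$.

(II) A point of $M$ lies on a trajectory $y:\mathbb R\to K$. Let $T$ be a minimal subset of its $\alpha$-limit set. The function $\operatorname{dist}(y(t),T)$ is nonincreasing and has lower limit $0$ at $-\infty$, so it vanishes. Thus $y$ lies in $T$, and $\|y\|$ is constant.

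Write $\dot y=-Fy-n$ with $n\in V\cap N_K(y)$. The numbers $\langle Fy,y\rangle$ and $\langle n,y\rangle$ are nonnegative with sum $0$. Hence both vanish, $\langle n,\cdot\rangle\le0$ on $K$, and $n=0$ by (I). □

Put $u=-F/\|F\|$ on $K\setminus\{0\}$. For $p\in M\setminus\{0\}$, let $p(s)$, $s\in\mathbb R$, be its orbit parametrized by arc length, with $p(0)=p$. Let $\omega$ be one such orbit in $\Omega$. Define
$$k(p,q)=\langle u(p),q-p\rangle=\langle u(p),q\rangle.$$

### 3.2. Neighboring orbits

If $\dim V\le2$, then $\Omega$ is a circle. Until Theorem 3.11 we assume $\dim V\ge3$.

There is $a\in(0,r)$ such that every loop in $K$ within distance $a$ of $\Omega$ is contractible in $\{y\in K:\|y\|\ge a\}$. This is clear if $\Omega$ is the whole sphere of radius $r$ in $V$. Otherwise Lemma 3.5(I) gives $p_0\in K\setminus\{0\}$ with $-rp_0/\|p_0\|\notin\Omega$, and we contract along segments to $p_0$.

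For $y\in K$ we have $\max_{x\in\Omega}\langle x,y\rangle\ge\|y\|^2$, so $\operatorname{dist}(y,\Omega)^2\le r^2-\|y\|^2$. The contractions above therefore take place in
$$K'=\{y\in K:\operatorname{dist}(y,\Omega)^2\le r^2-a^2\}.$$
This set is compact, forward invariant, and does not contain $0$.

Choose $b>0$ with $\|y\|\ge2b$ on $K'$. The field $u$ is Lipschitz on $\{y\in K:\|y\|\ge b\}$, say with constant $\Lambda$. Fix $0<\rho<\min\{b,1/\Lambda\}/100$. All points of $M$ considered below have norm greater than $b$.

Suppose that $q\in M$ and $\|y-q\|<\rho$. On $|t|\le9\rho$, the function $t\mapsto\langle u(q(t)),q(t)-y\rangle$ has slopes in $[0.9,1.1]$. It has a unique zero there, and this zero satisfies $|t|\le2\|y-q\|$. We call the corresponding point $q(t)$ the *foot* of $y$. It is the unique nearest point to $y$ on this arc and depends continuously on $(y,q)$. The foot has positive time exactly when $k(q,y)>0$.

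For $p,q\in M$, call $q$ a *partner* of $p$ if $\|p-q\|<\rho$ and $k(q,p)=0$. Two distinct times at which one orbit is a partner of $p$ differ by more than $9\rho$.

**Lemma 3.6.** *The partner relation is symmetric. If $p,q$ are partners, there is an increasing homeomorphism $\tau$ of $\mathbb R$, with $\tau(0)=0$ and slopes in $[1/2,2]$, such that $p(s)$ and $q(\tau(s))$ are partners at constant distance.*

*Proof.* Follow the foot $q(\tau(s))$ of $p(s)$ continuously, and let $d(s)$ be their distance. The function $\langle u(q(t)),q(t)-p(s)\rangle$ has slopes in $[-1,-0.9]$ with respect to $s$, which gives the bounds on $\tau$. By pseudomonotonicity,

$$\tfrac12(d^2)'(s)=-k\big(p(s),q(\tau(s))\big)\le0.\tag{3.2}$$

So $\tau$ is defined for all $s\ge0$. Suppose that $d(s_0)<\delta<d(0)$ for some $s_0>0$.

For $y$ on the orbit of $p$, consider the times $t\geq0$ at which $q(t)$ is a partner of $y$. Let $\nu(y)$ be the upper counting density of those at distance less than $\delta$. Then $\nu\le1/\rho$. When $y$ advances by $s$, each partner time advances by at most $2s$. Distinct partner times remain distinct, since they move continuously and cannot come within $9\rho$ of each other. Thus $\nu$ is nondecreasing along the orbit of $p$.

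By continuity, if $y$ is near $p$ and $q(t)$ is near $q$, then the corresponding foot is at distance greater than $\delta$ initially and less than $\delta$ after time $s_0$. The orbit of $q$ returns near $q$ with bounded gaps, so these feet have lower density at least some $\eta>0$. Hence $\nu(y(s_0))\ge\nu(y)+\eta$ for all such $y$. The orbit of $p$ returns near $p$ infinitely often, which contradicts $\nu\le1/\rho$.

So $d$ is constant for $s\geq0$, and (3.2) gives $k(p,q)=0$. The same conclusion at earlier times allows $\tau$ to be continued to all of $\mathbb R$. □

We call $\tau$ the *transport*. Since it is increasing, $k(p,q)>0$ is equivalent to $k(q,p)<0$ whenever $p,q\in M$ and $\|p-q\|<\rho$. In that case we say that $q$ is *ahead of* $p$.

**Lemma 3.7.** *Let $p,q$ be partners with $\|p\|>3b/2$. There is $\vartheta>0$ such that, for every $\sigma\in[0,1]$, the point $y_\sigma=(1-\sigma)p+\sigma q$ lies in $M$ and $u(y_\sigma)$ is a positive multiple of $(1-\sigma)u(p)+\sigma\vartheta u(q)$.*

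*Proof.* We may assume $d=\|p-q\|>0$. Put $\gamma(s)=(1-\sigma)p(s)+\sigma q(\tau(s))$, and let $y(t)$ be the trajectory in $K$ from $\gamma(s_0)$.

A foot $w$ of $y(t)$ satisfies $\langle Aw,y(t)-w\rangle=0$. As in Lemma 3.3, the distances from $y(t)$ to its feet on the two orbits do not increase. They are thus at most $\sigma d$ and $(1-\sigma)d$. By Lemma 3.6, the two feet are at distance at least $d$, with equality only for partners. Therefore $y(t)=\gamma(s(t))$ for a Lipschitz function $s(t)$.

By (2.2), $\langle\dot y,u(y)\rangle=\|\dot y\|^2/\|Fy\|$ is bounded below by a positive constant. The difference quotients of $\gamma$ over short intervals are bounded and have positive inner product with $u(\gamma)$. Hence $\dot s$ is bounded below by a positive constant. As $s_0$ was arbitrary, $\gamma$ is a reparametrized complete trajectory and lies in $M$. Take for $\vartheta$ a cluster value of $\tau(s)/s$ as $s\to0$. □

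### 3.3. Cyclic triples

Put $M^\circ=\{p\in M:\|p\|>3b/2\}$. Let $N$ be the set of points joined to $\Omega$ by a finite chain in $M^\circ$ with steps shorter than $\rho$. It is open in $M$ and contains the orbit closure of each of its points.

Write $k_{ij}=k(p_i,p_j)$. A triple $(p_1,p_2,p_3)$ in $N$ is *cyclic* if
$$\|p_1\|>7b/4,\qquad\|p_1-p_2\|,\ \|p_2-p_3\|<\rho/20,\qquad k_{12},k_{23},k_{31}>0.$$
This is an open condition.

**Lemma 3.8.** *There is a triple all of whose cyclic permutations are cyclic.*

*Proof.* Let $\delta=\min\{a,\rho/1000\}$, and choose $T>\rho$ with $\|\omega(T)-\omega(0)\|<\delta$. Close $\omega([0,T])$ by a chord. The resulting loop bounds a singular disc in $K'$.

For large $t$, the image of this disc under $\varphi_t$ is within $\delta$ of $M\cap K'$. By Lemma 3.3, the annulus swept out by the loop is within $\delta$ of $\Omega$. So the original loop bounds a singular disc within $\delta$ of $M\cap K'$.

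Triangulate this disc finely, and move each vertex by at most $\delta$ to a point of $M\cap K'$. Keep the boundary vertices on $\omega([0,T])$ fixed, and move the other boundary vertices to $\omega(0)$. Adjacent vertices are then within $3\delta$ of each other, so all vertices lie in $N$.

For adjacent vertices $p,q$, let $\tau_{pq}$ be the homeomorphism of $\mathbb R$ that follows the foot of $p(s)$ on the orbit of $q$, with $|\tau_{pq}(0)|\le6\delta$. Then $\tau_{qp}=\tau_{pq}^{-1}$.

Suppose that $\tau_{qw}\tau_{pq}=\tau_{pw}$ on every triangle $pqw$. Then the composition around the boundary is the identity. But the edges along $\omega$ compose to $s\mapsto s-T$. So the full composition sends $T$ into $[-6\delta,6\delta]$, a contradiction.

Hence, for some triangle and some $s$, the points $p'=p(s)$, $q'=q(\tau_{pq}(s))$ and $w'=w(\tau_{qw}\tau_{pq}(s))$ are such that $p',w'$ are not partners. Indeed, if they were partners for all $s$, uniqueness of the continuously followed foot would give $\tau_{qw}\tau_{pq}=\tau_{pw}$.

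After exchanging $p'$ and $w'$ if necessary, $k(w',p')>0$. Take $p_1=p'$. Take $p_2$ slightly after $q'$ on its orbit, and $p_3$ slightly after the foot of $p_2$ on the orbit of $w'$. These points have norms at least $2b$ and mutual distances less than $7\delta$. □

**Lemma 3.9.** *Every cyclic triple satisfies*

$$k_{12}k_{23}k_{31}+k_{21}k_{32}k_{13}=0.\tag{3.3}$$

*Moreover, it can be moved continuously along its three orbits, remaining cyclic, while $p_1$ runs through its whole orbit.*

*Proof.* Move $p_1$ at unit speed. Move $p_2$ so that it stays ahead of $p_1$ at a fixed distance, and $p_3$ so that it stays ahead of $p_2$ at a fixed distance. This is possible for all $s\in\mathbb R$, because these distances exceed the corresponding constant distances between partners.

The motion is $C^1$, and the speed of $p_3$ is $k_{12}k_{23}/|k_{21}k_{32}|$. Let $g(s)=\frac12\|p_1-p_3\|^2$. While the triple is cyclic, Lemma 2.5 gives

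$$g'(s)=-\frac{k_{12}k_{23}k_{31}-|k_{21}k_{32}k_{13}|}{|k_{21}k_{32}|}\le0.\tag{3.4}$$

The triple can cease to be cyclic only if $p_1,p_3$ become partners, that is, if $g$ falls to its value for partners. So the triple is cyclic for all $s\le0$, and $g$ is monotone there.

We claim that $g$ is recurrent. Let $Y$ be the minimal set containing $p_1$. Let $X$ consist of the triples $(p,q,w)$ in which $p\in Y$ and $q,w$ are partners of $p$ at distance at most $\rho/4$. Transport defines a continuous flow on the compact space $X$.

Suppose that the orbits of $(p,q,w)$ and $(p,q',w')$ come arbitrarily close. The distance from $q$ to its foot on the orbit of $q'$ is constant along the motion, so it is zero. Uniqueness of the foot of $p$ then gives $q=q'$. Likewise $w=w'$. By Lemma 2.4, every point of $X$ lies in a minimal set.

Now $p_1$ and its feet on the other two orbits form a point of $X$, and $g$ is given by a continuous function on its orbit closure. This proves the claim.

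Thus $g$ is constant for $s\le0$, and (3.4) gives (3.3). Since (3.3) now holds for every cyclic triple, $g$ is also constant for $s\ge0$, and the triple stays cyclic. □

Let $U\subset N$ be the nonempty open set of first points of cyclic triples.

**Lemma 3.10.** *Let $f(y,\xi)$ be a polynomial in finitely many continuous linear functionals of $y$ and of $\xi$, homogeneous in $\xi$. If $f(y,u(y))=0$ on a nonempty open subset of $U$, then $f(y,u(y))=0$ on $N$.*

*Proof.* Let $O$ be the interior in $M^\circ$ of the zero set of $f(y,u(y))$.

Suppose that $p\in O$ and that $q\in M^\circ$ is its partner. Every $q'\in M$ near $q$ has a partner $p'\in O$ on the orbit of $p$. By Lemma 3.7, the polynomial
$$\sigma\mapsto f\big((1-\sigma)p'+\sigma q',\ (1-\sigma)u(p')+\sigma\vartheta u(q')\big)$$
vanishes for small $\sigma\geq0$. So it vanishes at $\sigma=1$, and $q\in O$. Thus membership in $O$ passes between partners.

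Take a cyclic triple with $p_1\in O$, and move it to time $s$ as in Lemma 3.9. Let $q$ be the foot of $p_1(s)$ on the second orbit, and $w$ the foot of $q$ on the third. The point $(1-\sigma)q+\sigma w$ lies in $M^\circ$ and is a partner of $q$. Let $p_1(h_\sigma(s))$ be its foot on the first orbit.

The number $h_\sigma(s)$ is continuous in $(\sigma,s)$, and $h_0(s)=s$. Moreover $h_1(s)<s$, because the triple is cyclic and transports are increasing. It follows that the points $p_1(s')$ with $s'\in[h_1(s),s]$ are all in $O$ or all outside $O$. Membership is therefore locally constant along the orbit, and $O$ contains the whole orbit of $p_1$.

Finally, if $O$ contains an orbit, then by Lemma 3.6 it contains every orbit in $M^\circ$ that comes within distance less than $\rho$ of it. Following chains gives $N\subset O$. □

**Theorem 3.11.** *Assume (A1) and (A2). Let $\Omega$ be a minimal set of the flow on $C$ with more than one point, and let $\omega$ be an orbit in $\Omega$ parametrized by arc length. There is $c\in S\cap\overline{\operatorname{conv}}\,\Omega$ with the following properties.*

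(I) *There is a strongly continuous group $\{Q_s\}$ of linear isometries of the closed span of $\Omega-c$ such that $\omega(s)=c+Q_s(\omega(0)-c)$. Moreover, $\frac1T\int_0^T\omega(s)\,ds\to c$ in norm.*

(II) *Take $c$ as the origin. There is $\Delta_0>0$ such that, whenever $0<|\theta_2-\theta_1|<\Delta_0$, some $y\in C$ and $\beta>0$ satisfy*
$$\langle\omega'(\theta_1),y\rangle<0<\langle\omega'(\theta_2),y\rangle,\qquad\langle Ay,\omega(\theta)-y\rangle=\beta\langle\omega'(\theta),y\rangle\quad\forall\theta.$$

*Proof.* Take $c=0$ as above. If $\Omega$ is a circle, (I) is clear, and (II) holds with $y=\pm\omega((\theta_1+\theta_2)/2)$. So let $\dim V\ge3$.

(I) By Lemmas 3.8 and 3.9, identity (3.3) holds on a product of three nonempty open subsets of $U$. Applying Lemma 3.10 to one variable at a time, we obtain (3.3) on all of $N^3$.

For $0<|t-s|<\rho$, put $\kappa(s,t)=-k(\omega(s),\omega(t))/k(\omega(t),\omega(s))$. Since
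$$k(\omega(s),\omega(t))=\int_s^t\Big(1-\tfrac12\|\omega'(s)-\omega'(\theta)\|^2\Big)d\theta,$$
we have $\kappa(s,t)=1+O((t-s)^2)$ uniformly. By (3.3), $\kappa(s,t)\kappa(t,t')=\kappa(s,t')$ for $s<t<t'<s+\rho$. Subdividing an interval into ever smaller parts gives $\kappa\equiv1$.

Let $x,x'$ be points of $\omega$ whose times differ by less than $\rho$. Then (3.3) reduces to

$$k(y,x)k(x',y)=k(y,x')k(x,y)\qquad\forall y\in N.\tag{3.5}$$

For arbitrary $x,x'$ on $\omega$, join them by such a chain $x^0,\dots,x^n$. None of the linear functionals $k(x^i,\cdot)$ vanishes on $\Omega$. By Lemma 3.10, they are all nonzero on an open dense subset of $U$. There the ratio $k(y,x^i)/k(x^i,y)$ is independent of $i$, so (3.5) holds. By Lemma 3.10 again, (3.5) holds on $N$.

For $y\in N$ put $H_y(\theta)=\langle\omega(\theta),y\rangle$. This function is not constant, since $0\in K$ and $0\ne y\in V$. Thus (3.5) gives a continuous function $\alpha$ on $N$ with

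$$\langle u(y),\omega(\theta)\rangle=-\alpha(y)H_y'(\theta)\qquad\forall\theta.\tag{3.6}$$

By recurrence, $H_y'$ is negative somewhere. At such a point pseudomonotonicity makes the left side of (3.6) positive, so $\alpha>0$.

On $\omega$ we have $\alpha=1$, because $\kappa\equiv1$. Hence $\langle\omega(s),\omega(t)\rangle$ depends only on $t-s$, and the shifts $\omega(t)\mapsto\omega(t+s)$ extend to the required group. By von Neumann's ergodic theorem, the means of $\omega$ converge to a vector $m\in V$ fixed by the group. The functional $\langle\cdot,m\rangle$ is constant on $K$, and $0\in K$, so $m=0$.

(II) Fix $y_0\in U$ and $\theta_0$ with $H'_{y_0}(\theta_0)<0$. By recurrence, there is $\Delta_0>0$ such that $H'_{y_0}$ is positive on an interval of length $\Delta_0$ on each side of $\theta_0$.

Put $\Delta=\theta_2-\theta_1$. Then $H'_{y_0}(\theta_0+n\Delta)>0$ for some $n\ge1$. By the density used above, some $y$ near $y_0$ keeps these two signs and has $H_y'(\theta_0+i\Delta)\ne0$ for $0\le i\le n$. So $H_y'(\theta)<0<H_y'(\theta+\Delta)$ for some $\theta$.

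By (3.6),
$$H_{y(s)}(\theta)=H_y\Big(\theta-\int_0^s\alpha(y(t))\,dt\Big).$$
Since $\alpha$ has a positive minimum on the orbit closure of $y$, every translate of $H_y$ occurs. We may therefore arrange that $\theta=\theta_1$. The remaining identity is (3.6), with $\beta=\alpha(y)\|Fy\|$. □

## 4. Convergence of Algorithm 3.1

Assume (A1), (A2) and $S\ne\emptyset$. The iterates need not have any norm cluster point. We shall find minimal sets among their weak cluster points, and then show that the part lost in the weak limit does not distort the weights.

**Lemma 4.1.** *Let $y(t)$ be a bounded trajectory in $C$ with $\inf_tR(y(t))>0$. Suppose that $\{t:\|y(t)-y(0)\|<\varepsilon\}$ has positive lower density for every $\varepsilon>0$. Then the closure of the trajectory is a minimal set.*

*Proof.* Let $0<v\le\|\dot y\|\le\|Ay\|\le G$, and put $h=v^2/(LG^2)$. By (2.2),
$$-\langle Ay(t),y(t+h)-y(t)\rangle\ge hv^2-LG^2h^2/2=hv^2/2.$$
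So $\|y(t+h)-y(t)\|\ge\delta:=hv^2/(2G)$ for all $t$. Fix $\varepsilon<\delta/4$ and $T>0$.

Let $\|y(t_0)-y(0)\|<\varepsilon$. We construct a staircase path in the $(s,t)$-plane from $(0,t_0)$. At each corner, pseudomonotonicity makes at least one of
$$\langle Ay(s),y(s)-y(t)\rangle,\qquad\langle Ay(t),y(t)-y(s)\rangle$$
nonnegative. Advance the corresponding variable by a small amount $h'$. By (2.1), the squared distance increases by at most $O(h'^2)$ during this step. Taking $h'$ small, we obtain a staircase of any prescribed length along which $\|y(s)-y(t)\|<\varepsilon$.

While $t$ advances by $h$, the variable $s$ must advance by at least $\delta/(2G)$. So the staircase reaches a point $(T,t_1)$, and $t_1-t_0$ is bounded by a constant independent of $t_0$.

Take two starting times with $t_0'>t_0+h$, and traverse their staircases with a common $s$-coordinate. Then $\|y(t')-y(t)\|<2\varepsilon<\delta$, so $t'-t$ never equals $h$. Hence $t_1'>t_1+h$.

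By hypothesis, there is a sequence of starting times with gaps greater than $h$ and lower counting density $\eta>0$. The corresponding times $t_1$ have the same two properties. Thus the trajectory spends a set of times of lower density at least $\eta\varepsilon/G$ in the ball of radius $2\varepsilon$ about $y(T)$.

This bound does not depend on $T$, so only finitely many such balls can be pairwise disjoint. The trajectory is therefore relatively compact. Its distance to a minimal subset of its closure is nonincreasing, recurrent, and has infimum zero. So this distance vanishes. □

For every $y\in C$, the projection step gives

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\lambda_n\langle Ax_n,x_n-y\rangle+\lambda_n^2\|Ax_n\|^2,\tag{4.1}$$

$$\lambda_n^2R(x_n)^2\le\|x_{n+1}-x_n\|^2\le-\lambda_n\langle Ax_n,x_{n+1}-x_n\rangle.\tag{4.2}$$

For $p\in S$, use Lemma 2.2 and $\|Ax_n\|\le\|Ap\|+L\|x_n-p\|$ in (4.1). This shows that $\{x_n\}$ is bounded and that $r_p=\lim\|x_n-p\|$ exists. Put
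$$E=\bigcap_m\overline{\operatorname{conv}}\{x_k:k\ge m\}.$$
For $p,p'\in S$, the sequence $\langle x_n,p-p'\rangle$ converges, so $\langle\cdot,p-p'\rangle$ is constant on $E$. Hence $E\cap S$ has at most one point.

In the next three lemmas we assume

$$v:=\liminf_nR(x_n)>0.\tag{4.3}$$

Fix a free ultrafilter on $\mathbb N$, and let $\widetilde{\mathcal H}\supset\mathcal H$ be the Hilbert ultrapower [12]. Its elements are classes of bounded sequences. The orthogonal projection $\Pi$ onto $\mathcal H$ takes the weak limit along the ultrafilter.

The set $C$ and the mapping $A$ induce a closed convex set $\widetilde C$ and an $L$-Lipschitz mapping $\widetilde A$. Lemma 2.5 holds for $\widetilde A$, because the strict inequalities (2.4) would pass to representatives.

Let $x(t)$ be the piecewise affine path that moves from $x_n$ to $x_{n+1}$ in time $\lambda_n$. Given $t_i\to\infty$, let $X(t)$ be the class of $\{x(t_i+t)\}_i$, and put $z(t)=\Pi X(t)\in E$. Let $\ell(t)$ be the ultralimit of the lengths of $x$ on $[t_i,t_i+t]$. The functions $X$, $z$ and $\ell$ are Lipschitz.

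**Lemma 4.2.** *The curve $X$ satisfies (2.1) and (2.2) for $(\widetilde C,\widetilde A)$, and $\dot\ell=\|\dot X\|\ge v$ almost everywhere.*

*Proof.* Sum (4.1) and pass to the limit. For all $Z\in\widetilde C$ and $t<t'$, we get
$$\|X(t')-Z\|^2-\|X(t)-Z\|^2\le-2\int_t^{t'}\langle\widetilde AX,X-Z\rangle.$$
The ultralimit commutes with the integral because the integrands are uniformly Lipschitz. Differentiation gives (2.1). So $X$ is a trajectory, and (2.2) follows.

Clearly $\|\dot X\|\le\dot\ell$, and (4.2) gives $\dot\ell\ge v$. By (4.2) and the Cauchy–Schwarz inequality,
$$\frac{(\ell(t+h)-\ell(t))^2}{h}\le-\langle\widetilde AX(t),X(t+h)-X(t)\rangle+O(h^2).$$
Hence $\dot\ell^2\le-\langle\widetilde AX,\dot X\rangle=\|\dot X\|^2$. □

Put $e(t)=\|X(t)-z(t)\|^2$. For every $p\in S$,

$$e(t)=r_p^2-\|z(t)-p\|^2.\tag{4.4}$$

**Lemma 4.3.** *The function $e$ is nonincreasing. If it is constant, then one of the following holds.*

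(I) *The curve $z$ is constant, with value in $S$.*

(II) *The distance from $z$ to $S$ is a positive constant, $\|\dot z\|$ is locally bounded away from zero, and $z$ follows a trajectory in $C$ with an increasing change of time.*

*Proof.* If $y\in C$ and $\langle Ay,z-y\rangle>0$, then Lemmas 2.6 and 4.2 give

$$\langle\dot X,X-y\rangle\le-\langle\widetilde AX,X-y\rangle<0.\tag{4.5}$$

Suppose that $z(t)\notin S$, and take $w\in C$ with $\langle Az,w-z\rangle<0$. Then (4.5) applies to $y=z+\varepsilon(w-z)$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\dot e=2\langle\dot X,X-z\rangle\le0$. If $z(t)\in S$, then (4.4) shows that $e$ has a global maximum at $t$. So $\dot e\le0$ almost everywhere.

Now let $e$ be constant. By (4.4), either (I) holds or $\operatorname{dist}(z,S)$ is a positive constant. Consider the second case. Since $\dot e=0$, the left side of (4.5) equals $\langle\dot z,z-y\rangle$. Keeping $y$ fixed on a short time interval shows that $\|\dot z\|$ is locally bounded away from zero.

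It also follows that $\langle\dot z,w-z\rangle>0$ whenever $w\in C$ and $\langle Az,w-z\rangle<0$. So the convex cone in $\mathbb R^2$ generated by the pairs
$$\big(\langle Az,w-z\rangle,\ \langle\dot z,w-z\rangle\big),\qquad w\in C,$$
misses the open negative quadrant. By separation, and because $z\notin S$, there is $\beta\ge0$ with $\dot z\in-\beta Az-N_C(z)$.

Normal vectors are orthogonal to $\dot z$, so $\|\dot z\|^2=-\beta\langle Az,\dot z\rangle$. Thus $\beta$ is positive and measurable, and $R(z)\le\|\dot z\|/\beta\le\|Az\|$. Hence $\beta$ is locally bounded above and away from zero, and $\int\beta$ is the required change of time. □

**Lemma 4.4.** *In case (II) of Lemma 4.3, suppose that $z$ has infinite length and lies in a minimal set. Let $c$ be the center given by Theorem 3.11. Then*
$$\frac1{\ell(T)}\int_0^Tz\,d\ell\to c\qquad(T\to\infty).$$

*Proof.* Take $c=0$, and parametrize $X$ by the arc length $\theta$ of $z$. We obtain a locally Lipschitz curve $Y$ with $\Pi Y=\omega$ and $\|Y\|=r_c$.

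Let $0<|\theta_2-\theta_1|<\Delta_0$, where both parameters avoid the null set on which the differential relations fail. Put $k_{ij}=\langle Y'(\theta_i),Y(\theta_j)\rangle$. We claim that $k_{12}+k_{21}\ge0$.

If not, label the parameters so that $k_{21}<0$, and take $y$ from Theorem 3.11(II). For $i=1,2$, put
$$k_{i3}=\langle\omega'(\theta_i),y\rangle,\qquad k_{3i}=-\beta^{-1}\langle Ay,Y(\theta_i)-y\rangle=-k_{i3}.$$
By (2.1), these numbers satisfy the hypothesis of Lemma 2.5 for the points $Y(\theta_1)$, $Y(\theta_2)$ and $y$. Also $k_{21},k_{32},k_{13}<0$. So (2.3) gives $k_{12}\ge|k_{21}|$, a contradiction.

It follows that $\|Y(\theta+\Delta)-Y(\theta)\|$ is nonincreasing in $\theta$ for $0<\Delta<\Delta_0$. Approximating length by sums of chords, we see that $\int_\theta^{\theta+h}\|Y'\|$ is nonincreasing in $\theta$ for every $h>0$.

So $\|Y'\|$ agrees almost everywhere with a nonincreasing function. This function is at least $\|\omega'\|=1$, so it has a positive limit. Since $d\ell=\|Y'\|\,d\theta$, the conclusion follows from Theorem 3.11(I). □

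**Theorem 4.5.** *Assume (A1), (A2) and $S\ne\emptyset$. Let $\{x_n\}$ and $\{\bar x_n\}$ be generated by Algorithm 3.1.*

(I) *If (A4) holds, then $\{\bar x_n\}$ converges weakly to a point of $S$.*

(II) *If (A3) holds, then $\{\bar x_n\}$ converges weakly to a point of $S$, or $\{x_n\}$ has a subsequence that does.*

(III) *If $\{x_n\}$ is relatively compact, then $\{\bar x_n\}$ converges strongly to a point $c\in S$. The cluster set of $\{x_n\}$ is either $\{c\}$ or a minimal set that rotates about $c$ as in Theorem 3.11.*

*Proof.* Let $W$ be the set of weak cluster points of $\{x_n\}$. We first reduce each case to (4.3) together with

$$\inf\{R(y):y\in W,\ \operatorname{dist}(y,S)\ge\delta\}>0\qquad\forall\delta>0.\tag{4.6}$$

In case (I), (4.6) is immediate. If (4.3) fails, then $\operatorname{dist}(x_n,S)\to0$ along a subsequence. By (4.1), $\{x_n\}$ is then a Cauchy sequence with limit in $S$, and the averages have the same limit. Case (III) is treated in the same way, because the implication in (A4) holds on compact sets.

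In case (II) we may assume $W\cap S=\emptyset$. If (4.3) or (4.6) fails, there are $y_k\in C$ with $R(y_k)\to0$ and $y_k\rightharpoonup y\in W$. The projection inequality gives $\limsup\langle Ay_k,y_k-x\rangle\le0$ for every $x\in C$. Since $y\notin S$, we have $Ay\ne0$, and some $x\in C$ satisfies $\langle Ax,y-x\rangle>0$. Lemma 2.6 now gives $Ay_k\to0$, contrary to (A3).

So assume (4.3) and (4.6). Let $\hat x$ be the polygon through the iterates, parametrized by arc length. Let $I_n$ be the parameter interval from $x_{m_n}$ to $x_{n+1}$. By (4.2), both its length and its left endpoint tend to infinity. The mean of $\hat x$ over $I_n$ differs from $\bar x_n$ by $o(1)$.

Consider the $1$-Lipschitz paths from $[0,\infty)$ into $\overline{\operatorname{conv}}\{x_k\}$, with the topology of pointwise weak convergence. This space is compact and metrizable, since the target is bounded and separable. Let $\mathbb P_n$ be the law of $\hat x(s+\cdot)$ when $s$ is uniform on $I_n$. Every subsequence of $\{\mathbb P_n\}$ has a further subsequence converging to a shift invariant measure $\mathbb P$. Along it,

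$$\bar x_n\rightharpoonup\int\zeta(0)\,d\mathbb P(\zeta).\tag{4.7}$$

Each path $\zeta$ in the support of $\mathbb P$ is a limit of paths $\hat x(s_i+\cdot)$ with $s_i\to\infty$. Hence it takes values in $W$ and has the form $z\circ\ell^{-1}$ for a limit curve as above.

Fix $p\in S$. By (4.4) and Lemma 4.3, $\|\zeta(s)-p\|$ is nondecreasing. By shift invariance it is almost surely constant. So almost every path falls under case (I) or (II) of Lemma 4.3.

Let $B$ range over a countable base of norm open sets of the target, and put
$$f_B(\zeta)=\int_0^1\mathbf 1_B(\zeta(s))\|\zeta'(s)\|\,ds.$$
By Birkhoff's theorem, the averages of $f_B$ under the unit shift converge almost surely, and their limit is almost surely positive on $\{f_B>0\}$. In case (II), $f_B>0$ whenever $\zeta(0)\in B$. So, for almost every such path, the length spent in any neighborhood of $\zeta(0)$ grows at least linearly in $s$.

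The total length of $\zeta$ on $[0,s]$ is at most $s$. By (4.6), the trajectory followed by $\zeta$ has residual bounded away from zero, so its speed lies between two positive constants. This trajectory therefore satisfies the hypotheses of Lemma 4.1, and Lemma 4.4 applies.

In both cases, $\frac1T\int_0^T\zeta(s)\,ds$ converges almost surely to a point of $E\cap S$. Thus $E\cap S$ is a single point $c$. By shift invariance and dominated convergence, the integral in (4.7) equals $c$. Hence $\bar x_n\rightharpoonup c$.

In case (III) the averages lie in a compact set, so they converge strongly. If $\{x_n\}$ does not converge, then (4.3) holds, and Lemma 4.2 shows that its cluster set is forward invariant. Let $T$ be a minimal subset of it. By (3.1) and (4.1),
$$\operatorname{dist}(x_{n+1},T)^2\le\operatorname{dist}(x_n,T)^2+\lambda_n^2\|Ax_n\|^2.$$
Hence $\operatorname{dist}(x_n,T)\to0$, and the cluster set is $T$. Its center lies in $E\cap S=\{c\}$. □

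## 5. Some remarks

**Remark 5.1.** The weights cannot be replaced by those of Bruck's theorem. Let $C=\mathcal H=\mathbb R^2$, let $J$ be rotation through a right angle, and put
$$Ax=\phi(x)Jx,\qquad\phi(x)=2+\frac{x^{(1)}}{\sqrt{1+\|x\|^2}},$$
where $x^{(1)}$ is the first coordinate. Conditions (A1)–(A4) hold, and $S=\{0\}$. From a nonzero starting point, $\|x_n\|$ increases to a finite limit, and the angle decreases by $\lambda_n\phi(x_n)(1+o(1))$ at each step.

So $\sum_{k\le n}\lambda_kx_k/\sum_{k\le n}\lambda_k$ converges to the barycenter of the limit circle with density proportional to $1/\phi$. This point has negative first coordinate. The averages of Algorithm 3.1 converge to $0$.

**Remark 5.2.** Section 3 uses (A2) only on $C$. Pseudomonotonicity outside $C$ enters only through Lemma 2.6, which is used for weak limits in Section 4.

**Remark 5.3.** Under (A1)–(A3) alone, one case remains open. If a solution is a weak cluster point of $\{x_n\}$ but not its weak limit, we have proved convergence of the averages only when (4.3) and (4.6) hold. The obstacle is the lower bound on the residual used in Section 4, especially in Lemma 4.1. Our argument also gives no rate of convergence, and it does not cover the uniformly continuous mappings treated by line search in [19].
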